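# CLOCKED CLUSTER CRITICS FOR NETWORKED MARL: DOUBLING THE LOCALIZATION EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In networked multi-agent reinforcement learning, a temporal-difference (TD) critic that reads a $\kappa$-hop window learns the fixed point of a conditional Bellman operator. When links have strength $\varepsilon$ and each reward involves one agent, the resulting localization error is of order $\varepsilon^{\kappa+1}$. The windows of different agents overlap, yet each reward is evaluated on only one of them. We ask whether the fixed points of several windows can be combined so that their errors cancel. The answer depends on a single input, the time elapsed since the last restart. Under the discounted occupancy distribution, which hides that time, no fixed linear combination improves the exponent. Once the critic is told the time, an inclusion–exclusion formula has error $\mathcal O((C\varepsilon)^{2\kappa+1})$ on every bounded-degree graph with sufficiently weak links. Each of its terms reads at most $2\kappa+1$ agents inside one $\kappa$-hop window, and the exponent is optimal for this information pattern. We also show that the gradient error of a single clocked window is governed by the shortest walk from the actor to the reward that leaves the window. These results yield a finite-time actor–critic guarantee with the doubled exponent and no representation error.

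## 1 INTRODUCTION

Networked Markov decision processes (MDPs) describe wireless, traffic and epidemic systems whose agents interact along the edges of a graph. Their joint state is too large for a critic to read. Scalable methods therefore evaluate each agent's reward on a ball of radius $\kappa$, and control the omitted variables by exponential decay of influence (Qu et al., 2022; Lin et al., 2021).

Later work has changed how the critic is represented, and has sharpened the base $\rho$ of the decay (Chakraborty et al., 2026). The exponent has stayed the same (Table 1). Anonymous (2026), our starting point, identifies the target of local TD learning as the fixed point of a conditional Bellman operator under the discounted occupancy distribution. That target is within $\mathcal O(\rho^{\kappa+1})$ of the true action-value.

Table 1: **Localization exponents of finite-hop critics.** Rewards have radius zero, and $n_\kappa$ is the largest size of a $\kappa$-hop ball.

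| Work | Hypothesis | Agents per learned function | Exponent |
|---|---|---|---|
| Qu et al. (2022); Lin et al. (2021) | decay | $n_\kappa$ | $\kappa+\mathcal O(1)$ |
| Ren et al. (2025); Wang et al. (2026) | decay | $n_{\kappa+1}$ | $\kappa+\mathcal O(1)$ |
| Zhang et al. (2026) | weak interaction | $n_\kappa$ | $\kappa+1$ |
| Anonymous (2026) | decay | $n_\kappa$ | $\kappa+1$ |
| **This work** | weak links | $2\kappa+1$ | $2\kappa+1$ (optimal) |

A reward lies in many windows, and each has its own conditional Bellman fixed point. All of them can be learned from the same transitions. This paper asks whether their errors can be made to cancel.

The obstacle is that a conditional Bellman operator performs inference: it guesses the hidden variables from the visible ones. The discounted occupancy is a mixture over time, so even agents that never interact are correlated under it. Each window makes its own guess of the time, and these guesses do not cancel. The restart sampler knows the time, however, and can pass it to the critic. We call such a critic *clocked*. Our contributions, stated here for rewards of radius zero, are as follows.

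- **A round-trip law.** A clocked window estimates the effect of agent $i$ on reward $j$ with error exponent $\min_o[\mathrm{dist}(i,o)+\mathrm{dist}(o,j)]$, where $o$ ranges over agents outside the window. This is exact for every graph and window (Theorem 3.1, Proposition 5.1).
- **Twice the exponent from the same windows.** Inclusion–exclusion over small clocked windows attains the optimal exponent $2\kappa+1$, with constants independent of $\kappa$ and of the network size (Theorem 3.2). It gives a finite-time policy guarantee (Theorem 4.2).
- **The clock is necessary.** Without it, a combination can have exponent larger than $d$ only if all its maximal windows contain the entire $d$-hop ball (Theorem 5.2). With it, windows of $d+1$ agents suffice.

## 2 PROBLEM FORMULATION AND PRELIMINARIES

We describe the model first and the two kinds of Bellman target second.

### 2.1 Networked MDP with weak links

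There are $N$ agents on a connected graph $(\mathcal V,\mathcal E)$ with degrees at most $\Delta$, where $\Delta\ge2$. Write $\mathcal N_k^r$ for the $r$-hop ball around $k$, and $\mathcal N_k=\mathcal N_k^1$. The state–action pair $z_k=(s_k,a_k)$ takes at most $q$ values. Next states are drawn independently from $P_k(\cdot\mid z_{\mathcal N_k})$. The reward $r_j$ depends on the agents in $D_j:=\mathcal N_j^{r_R}$, and $|r_j|\le R_{\max}$.

Agent $i$ uses a policy $\pi_{\theta_i}(a_i\mid s_i)$ with parameter-independent support. The parameter $\theta$ ranges over a product $\Theta$ of compact convex sets. The score $\psi_i=\nabla_{\theta_i}\log\pi_{\theta_i}$ has norm at most $\Psi$. We usually suppress $\theta$, and all upper bounds are uniform in it.

Let $Z_t$ be the configuration at time $t$ and $Z_{W,t}$ its restriction to $W\subseteq\mathcal V$. Let $Q_j$ and $J_j$ be the $\gamma$-discounted action-value and return of $r_j$. Put $J=N^{-1}\sum_jJ_j$ and $Q_{\max}=R_{\max}/(1-\gamma)$. The policy-gradient theorem reads

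$$\nabla_iJ_j=\sum_{t\ge0}\gamma^t\,\mathbb E[\psi_{i,t}\,Q_j(Z_t)],\qquad \psi_{i,t}:=\psi_i(Z_{i,t}). \tag{1}$$

A function that does not involve $a_i$ is orthogonal to $\psi_{i,t}$.

**Assumption 2.1** (Weak links). The initial states are independent, and

$$P_k(s'\mid z_{\mathcal N_k})=\sum_{U\subseteq\mathcal N_k\setminus\{k\}}P_{k,U}(s'\mid z_k,z_U).$$

Here $P_{k,\emptyset}$ is a transition kernel with entries at least $\eta\in(0,1)$. For $U\neq\emptyset$, we have $\sum_{s'}P_{k,U}=0$ and $|P_{k,U}|\le\varepsilon^{|U|}$.

An example is independent infection or interference, $P_k(0\mid z)=p_k(z_k)\prod_{l\sim k}(1-\varepsilon s_l)$, with states in $\{0,1\}$ and $p_k\in[\eta,1-\eta]$. An agent's own state and action may affect its next state strongly, and rewards may couple neighbors arbitrarily.

Let $\varepsilon_0=\varepsilon_0(\Delta,\eta)>0$ be the constant of Lemma B.1. **Sections 3 and 4 impose Assumption 2.1 and**

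$$\rho:=9\Delta^2\varepsilon/\varepsilon_0\le1/2 .$$

The symbol $\mathsf A$ denotes constants depending only on $\Delta,q,r_R,\gamma,R_{\max},\Psi$.

### 2.2 Unclocked and clocked targets

Let $t$ be an independent random time with $\Pr(t=n)=(1-\gamma)\gamma^n$. The law of $Z_t$ is then the discounted occupancy $\nu$. For a window $W\supseteq D_j$, the *unclocked* target solves

$$\bar Q_j^W(y)=r_j(y)+\gamma\,\mathbb E\big[\bar Q_j^W(Z_{W,t+1})\mid Z_{W,t}=y\big], \tag{2}$$

where the expectation also averages over $t$. For $W=\mathcal N_j^\kappa$ this is the target of Anonymous (2026).

The *clocked* target is the bounded solution, for each fixed $t\ge0$, of

$$Q_{j,t}^W(y)=r_j(y)+\gamma\,\mathbb E\big[Q_{j,t+1}^W(Z_{W,t+1})\mid Z_{W,t}=y\big]. \tag{3}$$

Both targets exist and are unique by $\gamma$-contraction. Functions at time $t$ are considered on the support of $Z_t$, where $Q_{j,t}^{\mathcal V}=Q_j$. We write $\bar g_{ij}^W$ and $g_{ij}^W$ for the right side of (1) with $Q_j$ replaced by $\bar Q_j^W$ and $Q_{j,t}^W$, respectively.

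## 3 THE CLOCKED CLUSTER ACTOR–CRITIC METHOD

We begin with the error of one window, then combine windows, and end with the algorithm.

### 3.1 The round-trip law

For $D_j\cup\{i\}\subseteq W\ne\mathcal V$, define

$$\ell_W(i,j):=\min_{o\notin W}\big[\mathrm{dist}(i,o)+\mathrm{dist}(o,D_j)\big].$$

**Theorem 3.1** (Round-trip law). *For all such $i,j,W$, we have $\|g_{ij}^W-\nabla_iJ_j\|_2\le\mathsf A\rho^{\ell_W(i,j)}$.*

Appendix C.1 contains the proof. When $r_R=0$, an actor at the center of its own $\kappa$-hop window thus incurs error $\rho^{2\kappa+2}$, although the value error of that window has exponent only $\kappa+1$. The loss in the standard method comes from actors near or beyond the boundary. This suggests evaluating a reward on off-center windows as well.

### 3.2 Cancelling errors across windows

Fix an order $L\ge1$. Let $\mathcal F_j^L$ consist of the sets $C\supseteq D_j$ that are contained in a connected set of at most $|D_j|+L-1$ agents. Define

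$$\Phi_{j,t}^C:=\sum_{D_j\subseteq W\subseteq C}(-1)^{|C\setminus W|}Q_{j,t}^W,\qquad Q_{j,t}^{[L]}:=\sum_{C\in\mathcal F_j^L}\Phi_{j,t}^C. \tag{4}$$

The coefficients do not depend on the dynamics or the policy. Let $g_{ij}^{[L]}$ be the right side of (1) with $Q_{j,t}^{[L]}$ in place of $Q_j$.

**Theorem 3.2** (Cancellation). *For all $L,t,i,j$,*

$$\|Q_{j,t}^{[L]}-Q_j\|_\infty\le\mathsf A(\rho/\Delta)^L,\qquad \sum_{j'}\|g_{ij'}^{[L]}-\nabla_iJ_{j'}\|_2\le\mathsf A\rho^L .$$

*If $\kappa\ge r_R$ and $L=2(\kappa-r_R)+1$, then every $C\in\mathcal F_j^L$ lies in some ball $\mathcal N_k^\kappa$.*

Appendix C.2 contains the proof. The low-order terms in $\varepsilon$ cancel for combinatorial reasons. The main work is to bound the remainder uniformly in the window and in time, because (3) composes infinitely many posterior expectations. Appendix B does this by continuing the conditional Bellman operator to complex link strengths.

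*Remark 3.3* (Trees). On a tree, one critic per vertex and one per edge suffice. Train each on the sum of the rewards $r_j$ with $D_j$ inside its window. Add the critics of the balls $\mathcal N_k^\kappa$, and subtract those of $\mathcal N_k^\kappa\cap\mathcal N_l^\kappa$ over edges $kl$. Each $Q_j$ is then again approximated with exponent $2(\kappa-r_R)+1$ (Appendix C.2).

### 3.3 Critic and actor update

Take $L=2(\kappa-r_R)+1$. Assign each pair $(j,C)$ with $C\in\mathcal F_j^L$ to a *host* $k$ satisfying $C\subseteq\mathcal N_k^\kappa$. Let $\mathcal Q_{k,t}$ be the sum of the $\Phi_{j,t}^C$ hosted by $k$. It is a function of $k$'s window, and $\sum_k\mathcal Q_{k,t}=\sum_jQ_{j,t}^{[L]}$.

**Algorithm 1** Clocked Cluster Actor–Critic. For $n=0,\dots,T-1$:

1. Draw $K$ independent tuples $(t,Z_t,Z_{t+1})$ under $\theta_n$, with $t$ geometric as in Section 2.2.
2. For each $(j,W)$ it needs, a host keeps a table $\widehat Q_t(y)$ for $t<H$, initialized at zero, and sets $\widehat Q_t=0$ for $t\ge H$. For each tuple with $t<H$, it adds $\beta[r_j+\gamma\widehat Q_{t+1}(Z_{W,t+1})-\widehat Q_t(Z_{W,t})]$ to the visited entry and clips to $[-Q_{\max},Q_{\max}]$. For a table with $n_W$ entries, $\beta=\frac12\sqrt{n_W/K}$.
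3. Each host averages its $K$ pre-update tables and forms $\widehat{\mathcal Q}_k$ as in (4).
4. On $M$ fresh independent samples $(t,Z_t)$, each host sends the scalar $\widehat{\mathcal Q}_{k,t}$ within $\kappa$ hops. Agent $i$ lets $h_i$ be the sample mean of $\frac{1}{N(1-\gamma)}\psi_{i,t}\sum_{k\in\mathcal N_i^\kappa}\widehat{\mathcal Q}_{k,t}$.
5. Set $\theta_{n+1}=\Pi_\Theta(\theta_n+\alpha h)$.

The observation windows and the scalar value exchange are those of Anonymous (2026). In addition, a host uses the time $t$ and the rewards $r_j$ with $D_j$ inside its window.

## 4 FINITE-TIME CONVERGENCE ANALYSIS

We bound the error of the sampled direction and then pass to the policy. Both proofs are in Appendix D.

### 4.1 Policy-gradient accuracy

**Proposition 4.1** (Gradient estimation error). *There is $\mathsf B=\mathsf B(\Delta,q)$ such that, at every iteration, $\mathbb E[\|h-\nabla J(\theta_n)\|_2^2\mid\theta_n]\le\mathfrak e^2/N$, where*

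$$\mathfrak e:=\underbrace{\mathsf A\rho^{2(\kappa-r_R)+1}}_{\text{localization}}+\underbrace{\mathsf A\mathsf B^{\kappa}\big[(H/K)^{1/4}+\gamma^{H/2}+M^{-1/2}\big]}_{\text{critic and actor sampling}}.$$

Thus $\mathfrak e\le\epsilon$ is reached at radius $\kappa=\frac{\log(1/\epsilon)}{2\log(1/\rho)}+\mathcal O(1)$, with $H,K,M$ polynomial in $1/\epsilon$ and independent of $N$. No approximability of the target is assumed.

### 4.2 Finite-time policy guarantee

Let $\mathcal G_\alpha(\theta)=\alpha^{-1}(\Pi_\Theta(\theta+\alpha\nabla J(\theta))-\theta)$.

**Theorem 4.2** (Finite-time guarantee). *Suppose $J$ is $L_J$-smooth on $\Theta$, $\theta_0\in\Theta$, and $\alpha\le1/L_J$. For an independent uniform $\tau\in\{0,\dots,T-1\}$,*

$$\mathbb E\|\mathcal G_\alpha(\theta_\tau)\|_2^2\le\frac{16Q_{\max}}{\alpha T}+\frac{10\,\mathfrak e^2}{N}.$$

*If also $\sqrt\mu\,(\max_\Theta J-J(\theta))\le\|\mathcal G_\alpha(\theta)\|_2+\varepsilon_{\rm dom}$ on $\Theta$, then*

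$$\mathbb E\big[\max_\Theta J-J(\theta_\tau)\big]\le\frac1{\sqrt\mu}\left(\sqrt{\frac{16Q_{\max}}{\alpha T}+\frac{10\,\mathfrak e^2}{N}}+\varepsilon_{\rm dom}\right).$$

## 5 EXACTLY SOLVABLE NETWORKS

In place of simulations, we test the bounds on networks whose targets can be computed. They have four local states and two actions, and satisfy Assumption 2.1 with $\eta=1/8$. Appendix E gives the constructions.

### 5.1 Relays

**Proposition 5.1** (The exponents are exact). *Fix the graph and $\varepsilon\in(0,1)$.*

1. *For all $i,j,W$ as in Section 3.1, some instance has $|g_{ij}^W-\nabla_iJ_j|=(\gamma\varepsilon)^{\ell_W(i,j)}/(1-\gamma)$.*
2. *Suppose some agent is at distance $2\kappa+1$ from $i$, with $\kappa\ge r_R$. Consider any estimate of $N\nabla_iJ$ that uses only the rewards $r_j$ with $D_j\subseteq\mathcal N_k^\kappa$ for some $k\in\mathcal N_i^\kappa$. On some instance its bias is at least $(\gamma\varepsilon)^{2(\kappa-r_R)+1}/(1-\gamma)$.*
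3. *On such a graph, the standard estimate $\sum_{j\in\mathcal N_i^\kappa}\bar g_{ij}^{\mathcal N_j^\kappa}$ has bias $(\gamma\varepsilon)^{\kappa-r_R+1}/(1-\gamma)$ on some instance.*

Hence the worst-case gain over the standard method is exponential in $\kappa$ whenever $\rho^2<\gamma\varepsilon$, which holds for all small $\varepsilon$.

### 5.2 Networks that reveal the time

**Theorem 5.2** (No cancellation without the clock). *Fix the graph, an agent $j$, and real coefficients $(c_W)_{W\supseteq D_j}$. Let $W^\star\neq\mathcal V$ be maximal under inclusion among the windows with $c_W\ne0$, and put $d=\mathrm{dist}(D_j,\mathcal V\setminus W^\star)$. There is $c>0$, independent of $\varepsilon$, such that for every small $\varepsilon$ some instance has*

$$\Big|\sum_Wc_W\,\bar g_{jj}^W-\nabla_jJ_j\Big|\ge c\,\varepsilon^d .$$

By (1), the same order bounds the $L_1(\nu)$ value error from below. Three cases are worth noting.

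- If all windows lie in $\kappa$-hop balls, and no such ball contains $\mathcal N_j^{\kappa+1}$, then $d\le\kappa-r_R+1$. No combination improves on the standard exponent.
- Taking a single window shows that the round-trip law fails for (2).
- On a long ring, the coefficients (4) applied to unclocked targets have $d=1$, however large $L$ is.

## 6 CONCLUSION

In networks with weak links, the errors of conditional Bellman targets cancel across windows when the critics condition on the elapsed time. No fixed linear combination achieves this when the time is averaged out. The clock doubles the localization exponent available from $\kappa$-hop observations and messages, and the doubled exponent is the best possible.

## A RELATED WORK AND LIMITATIONS

### A.1 Related work

**1) Localized critics.** The methods of Table 1 use one window per reward and bound the gradient bias through the value error of that window. Theorems 3.1 and 3.2 show that both steps lose accuracy for clocked critics. The TD and ascent arguments in Appendix D follow Anonymous (2026).

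**2) Aliasing.** The bias of bootstrapping under partial observation is studied by Lambrechts et al. (2025) and Gözel (2026). Time is a familiar critic input in tasks with a deadline (Pardo et al., 2018). Our task has no deadline and its true value does not depend on time, so the clock serves only to restore independence. The product form (7) is of the doubly robust kind (Kallus & Uehara, 2020).

**3) Cluster methods.** Formula (4) adapts the linked-cluster subtraction of statistical physics (Rigol et al., 2006), and Remark 3.3 adapts Kikuchi (1951). Linzner & Koeppl (2019) use a weak-coupling expansion for planning. These methods compute with a known model, whereas our terms are TD fixed points of partial observations of the full system. The proof uses polymer models (Gruber & Kunz, 1971), an induction in the style of Dobrushin (1996), and Taylor truncation in a zero-free region (Barvinok, 2016).

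### A.2 Limitations

The upper bounds require independent initial states, policies that read only their own state, and a small $\varepsilon$. We have not optimized $\varepsilon_0$. The exponents are exact, but the base is determined only up to a constant factor. Theorem 5.2 concerns fixed linear combinations of one-step targets. It does not cover regression on whole trajectories or fitted models.

Exponential decay alone does not allow the doubled value exponent. On a long ring, let uniform bits $\xi_k$ shift right and uniform bits $m_k$ shift left, and take $r_j=\xi_jm_j$. Then $Q_j=\sum_n\gamma^n\xi_{j-n}m_{j+n}$ decays at rate $\gamma$. Its term $n=\kappa+1$ is orthogonal to every function of a $\kappa$-hop ball.

## B THE CONDITIONAL BELLMAN OPERATOR AT COMPLEX COUPLING

Attach a variable $\zeta_e\in\mathbb C$ to each edge and set

$$P_k^\zeta:=\sum_U\Big(\prod_{l\in U}\zeta_{kl}\Big)P_{k,U}.$$

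The true system is $\zeta=\mathbf 1$. At $\zeta=0$ the agents are independent, and small real $\zeta$ give genuine MDPs. Put $\lambda=\varepsilon/\varepsilon_0$ and $\mathbb D=\{\zeta:\max_e|\zeta_e|<1/\lambda\}$.

Fix a time $t$ and a possibly empty window $W$. A *site* is a pair $x=(k,u)$ with $0\le u\le t+1$. For $u\ge1$, define the *factor* $f_x=P_k^\zeta/P_{k,\emptyset}-1$, evaluated on the transition into $x$. On $\mathbb D$,

$$|f_x|\le\delta:=\big((1+\varepsilon_0)^\Delta-1\big)/\eta .$$

Each factor reads at most $\bar\Delta:=\Delta+2$ sites, and each site is read by at most $\bar\Delta$ factors. Let $\mathbb E_y$ be expectation at $\zeta=0$ given $Z_{W,t}=y$, and define

$$(\mathsf K_t^W\varphi)(y):=\frac{\mathbb E_y[\varphi(Z_{t+1})\prod_x(1+f_x)]}{\mathbb E_y[\prod_x(1+f_x)]}. \tag{5}$$

We take $\delta<1$. For real $\zeta\in\mathbb D$, the support of $Z_t$ is then a fixed product set, and (5) is the conditional expectation in (3).

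For complex functions on a product set, let

$$\|\varphi\|_*:=\inf\Big\{\sum_C2^{|C|}\|\varphi_C\|_\infty:\ \varphi=\sum_C\varphi_C,\ \varphi_C\text{ depends only on the agents in }C\Big\}.$$

This norm is submultiplicative, dominates $\|\cdot\|_\infty$, and has $\|1\|_*=1$.

**Lemma B.1** (Uniform nonexpansion). *There is $\varepsilon_0(\Delta,\eta)>0$ such that, for all $t$, $W$, policies and $\zeta\in\mathbb D$, the denominator in (5) is nonzero and $\|\mathsf K_t^W\varphi\|_*\le\|\varphi\|_*$.*

*Proof.* Put $b=(1-\eta/2)^{-1/4}$. Then $b>1$, $b^2(1-\eta)<1$ and $(2-\eta)b^4=2$.

*Step 1: regeneration.* At $\zeta=0$, for $z'=(s',a')$,

$$\Pr(Z_{k,u}=z,\,Z_{k,u+1}=z')\ge\eta\Pr(Z_{k,u}=z)\,\pi_k(a'\mid s')\ge\eta\Pr(Z_{k,u}=z)\Pr(Z_{k,u+1}=z').$$

So both the forward and the backward kernel of each agent are mixtures that give weight $\eta$ to the marginal law.

Generate each chain outward from time $t$, using independent variables $\omega_x$ whose laws do not depend on $y$. The site $(k,t)$ takes the value $y_k$ if $k\in W$, and is drawn from its marginal otherwise. Every other site is *marked* with probability $\eta$. A marked site is drawn from its marginal. An unmarked site is drawn from the residual kernel, given the adjacent site nearer to time $t$.

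The *strand* of a site runs from it toward time $t$. It ends at the first marked site or at time $t$, endpoint included. The value at a site is determined by $\omega$ on its strand, together with $y_k$ if the strand reaches time $t$.

For a nonempty set $F$ of factors, let $X(F)$ be the union of the strands of the sites they read. Join two factors when their strands meet, and call $F$ *linked* if this graph is connected. Put

$$\Gamma_X:=\sum_F\mathbf 1\{F\text{ linked},\,X(F)=X\}\prod_{x\in F}f_x .$$

This depends only on $y$ and $(\omega_x)_{x\in X}$. Splitting each $F$ into components gives

$$\prod_x(1+f_x)=\sum_{\{X_a\}\text{ disjoint}}\ \prod_a\Gamma_{X_a}.$$

For a set $\Lambda$ of sites, let $\Xi_\Lambda(y)$ be the sum of $\prod_a\mathbb E_y\Gamma_{X_a}$ over disjoint families inside $\Lambda$. By independence, the denominator of (5) is $\Xi_{\Lambda_0}$, where $\Lambda_0$ is the set of all sites. The term $F$ involves at most $\bar\Delta|F|$ coordinates of $y$, so

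$$\|\mathbb E_y\Gamma_X\|_*\le w(X):=\sum_F(2^{\bar\Delta}\delta)^{|F|}\Pr(F\text{ linked},\,X(F)=X).$$

*Step 2: summability.* We show that, for $\delta$ small in terms of $\Delta$ and $\eta$,

$$\sum_{X\ni x}w(X)\,b^{|X|}\le\log b\qquad\text{for every site }x. \tag{6}$$

Grouping strands by their endpoints partitions $X(F)$ into time intervals, each belonging to one agent. In such an interval $I$, all sites except the one nearest to time $t$ are unmarked. A prescribed partition therefore has probability at most $\prod_I(1-\eta)^{|I|-1}$.

Form a bipartite graph on all intervals and all factors, joining a factor to each interval that contains a site it reads. Give an interval weight $v(I)=b^{|I|}(1-\eta)^{|I|-1}$, and a factor weight $2^{\bar\Delta}\delta$. The weight of a subtree is the product of its vertex weights. A linked $F$ and its partition form a connected vertex set. Hence the sum in (6) is at most the total weight of subtrees with at least two vertices that are rooted at an interval containing $x$.

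Let $S=\sum_{l\ge1}l\,b^{2l}(1-\eta)^{l-1}<\infty$ and $\sigma=2^{\bar\Delta}\delta e^{\bar\Delta S}$. Require $(1+\sigma)^{\bar\Delta}\le b$. We claim that the trees rooted at a factor have total weight at most $\sigma$, and those rooted at $I$ at most $v(I)(1+\sigma)^{\bar\Delta|I|}$.

Induct on the depth. The total at a root is at most its own weight times the product, over its neighbors, of one plus their totals at smaller depth. An interval has at most $\bar\Delta|I|$ neighbors, which gives the second bound. The totals of the intervals through any one site add up to at most $S$, which gives the first.

The sum in (6) is thus at most $\sum_l l\,b^l(1-\eta)^{l-1}[(1+\sigma)^{\bar\Delta l}-1]$. This tends to zero with $\delta$ by dominated convergence. Choose $\varepsilon_0$ accordingly.

*Step 3: ratios.* We show by induction on $|\Lambda|$ that $\Xi_\Lambda$ is nowhere zero and that $\|\Xi_{\Lambda\setminus x}/\Xi_\Lambda\|_*\le b$ for $x\in\Lambda$. We have $\Xi_\emptyset=1$ and

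$$\frac{\Xi_\Lambda}{\Xi_{\Lambda\setminus x}}=1+\sum_{x\in X\subseteq\Lambda}\mathbb E_y\Gamma_X\cdot\frac{\Xi_{\Lambda\setminus X}}{\Xi_{\Lambda\setminus x}}.$$

By induction and (6), the sum has norm at most $\sum_{X\ni x}w(X)b^{|X|-1}\le1-1/b$. A Neumann series inverts the right side, and the inverse has norm at most $b$.

*Step 4: the numerator.* Suppose $\varphi$ depends only on the agents in $C$, and let $B=C\times\{t,t+1\}$. Then $\varphi(Z_{t+1})$ depends only on $y$ and $(\omega_x)_{x\in B}$. Therefore

$$\mathsf K_t^W\varphi=\sum_{\{X_a\}}\mathbb E_y\Big[\varphi\prod_a\Gamma_{X_a}\Big]\cdot\frac{\Xi_{\Lambda_0\setminus(B\cup\bigcup_aX_a)}}{\Xi_{\Lambda_0}},$$

where the sum is over disjoint families whose members all meet $B$.

Expand each $\Gamma_{X_a}$ into its terms $F_a$, and condition on all marks. The resulting function depends on $y_k$ only if some factor in $\bigcup_aF_a$ reads agent $k$, or if $k\in C$ and $(k,t+1)$ is unmarked. Coordinates of the first kind are paid for by the powers of $2^{\bar\Delta}$ in $w$. For each remaining $k\in C$, the mark at $(k,t+1)$ is independent of the indicators in the terms $F_a$. It contributes $\eta+2(1-\eta)=2-\eta$ to the expected norm. Hence

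$$\Big\|\mathbb E_y\Big[\varphi\prod_a\Gamma_{X_a}\Big]\Big\|_*\le\|\varphi\|_\infty(2-\eta)^{|C|}\prod_aw(X_a).$$

By Step 3, the ratio has norm at most $b^{2|C|+\sum_a|X_a|}$. By (6), the sum of $\prod_aw(X_a)b^{|X_a|}$ over the families is at most $e^{|B|\log b}=b^{2|C|}$. Altogether,

$$\|\mathsf K_t^W\varphi\|_*\le\big((2-\eta)b^4\big)^{|C|}\|\varphi\|_\infty=2^{|C|}\|\varphi\|_\infty .$$

Linearity completes the proof. □

**Consequences.** The series

$$Q_{j,t}^W=\sum_{n\ge0}\gamma^n\,\mathsf K_t^W\cdots\mathsf K_{t+n-1}^Wr_j$$

is holomorphic on $\mathbb D$, with $\|Q_{j,t}^W\|_*\le2^{|D_j|}Q_{\max}$. The empty window gives $|\mathbb E^\zeta\varphi(Z_t)|\le\|\varphi\|_*$ for the unconditional expectation; at $t=0$ this is trivial. So for each unit vector $v$, the function $\langle v,g_{ij}^W\rangle$ is holomorphic on $\mathbb D$ and bounded by $2^{|D_j|+1}\Psi Q_{\max}/(1-\gamma)$. The same bounds hold for the *horizon-$H$ targets*, defined by (3) for $t<H$ and by zero afterwards.

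We use two elementary facts. Say that a function has *order $L$* if its Taylor series at $\zeta=0$ has no monomial of total degree below $L$.

- **(F1)** A function analytic at $0$ has order $L$ if it vanishes at every small real $\zeta$ supported on fewer than $L$ edges. Indeed, a monomial of degree below $L$ involves fewer than $L$ variables.
- **(F2)** If $u$ is holomorphic on $\mathbb D$ and has order $L$, then $|u(\mathbf 1)|\le\lambda^L\sup_{\mathbb D}|u|$. This is the Schwarz lemma for $s\mapsto u(s\mathbf 1)$.

## C PROOFS FOR THE CLOCKED TARGETS

For small real $\zeta$, let $D^\zeta$ consist of $D_j$ and the agents joined to it by paths of edges with $\zeta_e\ne0$. The trajectories on $D^\zeta$ and on its complement are independent. Conditioning at a *fixed* time preserves this independence. Backward induction in (3), followed by $H\to\infty$, gives

$$Q_{j,t}^W=Q_{j,t}^{W\cap D^\zeta}. \tag{$*$}$$

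This is the identity that fails for the unclocked target.

### C.1 Proof of Theorem 3.1

Work with horizon $H$. Take $o\notin W$, put $W'=W\cup\{o\}$, and let $\zeta$ be small and real. Define functions of $Z_{W',t}$ by

$$E_t=Q_{j,t}^{W'}-Q_{j,t}^W,\qquad R_t=r_j+\gamma\,\mathbb E[Q_{j,t+1}^W\mid Z_{W',t}]-Q_{j,t}^W,$$

$$\chi_t=\psi_{i,t}+\mathbb E[\chi_{t-1}\mid Z_{W',t}],\qquad\chi_{-1}=0.$$

Then $E_t=R_t+\gamma\,\mathbb E[E_{t+1}\mid Z_{W',t}]$ and $E_H=0$. Consequently

$$\mathbb E[\chi_tE_t]=\mathbb E[\chi_tR_t]+\gamma\,\mathbb E[(\chi_{t+1}-\psi_{i,t+1})E_{t+1}].$$

Multiply by $\gamma^t$, sum over $t<H$, and use $\mathbb E[R_t\mid Z_{W,t}]=0$. This gives

$$g_{ij}^{W'}-g_{ij}^W=\sum_{t<H}\gamma^t\,\mathbb E\Big[\big(\chi_t-\mathbb E[\chi_t\mid Z_{W,t}]\big)\,R_t\Big]. \tag{7}$$

At each configuration, both factors are rational in $\zeta$ and regular at $0$.

If $\zeta$ is supported on fewer than $\mathrm{dist}(i,o)$ edges, then $o$ lies outside the component of $i$. By induction $\chi_t$ depends only on that component, so the first factor vanishes. If $\zeta$ is supported on fewer than $\mathrm{dist}(o,D_j)$ edges, then $o\notin D^\zeta$, so $R_t=0$.

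By (F1), and because orders add under multiplication, (7) has order $\mathrm{dist}(i,o)+\mathrm{dist}(o,D_j)$. Adding the missing agents one at a time shows that $g_{ij}^{\mathcal V}-g_{ij}^W$ has order $\ell_W(i,j)$. Apply (F2), use $\lambda\le\rho$, and let $H\to\infty$. □

### C.2 Proof of Theorem 3.2 and Remark 3.3

*Counting.* Explore a connected set of size below $|D_j|+L$ outward from $D_j$, testing neighbors in a fixed order. There are at most $n=\Delta(|D_j|+L)$ tests, and fewer than $L$ succeed. The number of such sets is therefore at most

$$\sum_{l<L}\binom nl\le\Delta^L(1+1/\Delta)^n\le e^{|D_j|}(e\Delta)^L.$$

Each set contains at most $3^{L-1}$ pairs $D_j\subseteq W\subseteq C$. So (4) has at most $e^{|D_j|}(9\Delta)^L$ terms.

*Values.* Let $\zeta$ be small, real and supported on fewer than $L$ edges. Then $D^\zeta$ is connected and has fewer than $|D_j|+L$ agents. Every $C$ between $D_j$ and $D^\zeta$ therefore belongs to $\mathcal F_j^L$.

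If $C$ contains some $o\notin D^\zeta$, then $\Phi_{j,t}^C=0$, because $(*)$ cancels the windows $W$ and $W\cup\{o\}$ in pairs. By Möbius inversion and $(*)$,

$$Q_{j,t}^{[L]}=\sum_{D_j\subseteq C\subseteq D^\zeta}\Phi_{j,t}^C=Q_{j,t}^{D^\zeta}=Q_{j,t}^{\mathcal V}.$$

Now (F1), (F2) and the count bound the error at $\zeta=\mathbf 1$ by $\mathsf A(9\Delta\lambda)^L=\mathsf A(\rho/\Delta)^L$.

*Gradients.* Let $d=\mathrm{dist}(i,D_j)$. If $d\ge L$, no window of order $L$ or $d$ contains $i$, so $g_{ij}^{[L]}=g_{ij}^{[d]}=0$. In every case, the value bound and (1) give error at most $\mathsf A(\rho/\Delta)^{\max(d,L)}$. At most $\Delta^{r_R+d+1}$ agents $j$ have a given $d$. Summing over $d$ with $\rho\le1/2$ gives $\mathsf A\rho^L$.

*Hosts.* Extend a breadth-first tree of $D_j$ to a spanning tree of the connected set containing $C$. A path in this tree uses at most $2r_R$ original edges and $L-1$ new ones. The diameter is at most $2\kappa$, so a center of the tree is a host.

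*Trees.* The agents whose $\kappa$-hop balls contain a given $C$ form a subtree, possibly empty. A nonempty subtree has one more vertex than it has edges. Since $Q_{j,t}^W=\sum_{D_j\subseteq C\subseteq W}\Phi_{j,t}^C$, the part of Remark 3.3 belonging to $r_j$ is the sum of $\Phi_{j,t}^C$ over all $C$ that fit in a ball. This family contains $\mathcal F_j^L$, so the value argument applies. At most $2|\mathcal N_j^\kappa|\le\mathsf A\Delta^L$ windows occur. □

## D PROOFS FOR THE FINITE-TIME ANALYSIS

*Proof of Proposition 4.1.* Fix one table. Let $e$ be its difference from the horizon-$H$ target, which lies in the clipping box. Write $\|e\|^2=\mathbb E[e_t(Z_{W,t})^2]$, with $t$ geometric. Since $\gamma\,\mathbb E[e_{t+1}^2]\le\|e\|^2$, the expected inner product of the TD semi-gradient with $e$ is

$$\mathbb E[e_t(e_t-\gamma e_{t+1})]\ge(1-\sqrt\gamma)\|e\|^2 .$$

The semi-gradient has Euclidean norm at most $2Q_{\max}$, and clipping is nonexpansive. Telescoping the squared Euclidean distance gives

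$$2\beta(1-\sqrt\gamma)\sum_{l<K}\mathbb E\|e^{(l)}\|^2\le n_WQ_{\max}^2+4K\beta^2Q_{\max}^2 .$$

By Jensen's inequality, the averaged table has mean-square error at most $2Q_{\max}^2\sqrt{n_W/K}/(1-\sqrt\gamma)$. Here $n_W\le Hq^{|D_j|+L-1}$.

The horizon-$H$ target differs from $Q_{j,t}^W$ by at most $\gamma^{(H-t)_+}Q_{\max}$. The mean square of this difference is at most $2Q_{\max}^2\gamma^H$.

With exact targets, $\mathbb E h_i=N^{-1}\sum_jg_{ij}^{[L]}$, since hosts outside $\mathcal N_i^\kappa$ do not read $a_i$. By the count in Appendix C.2, $h_i$ involves at most $\mathsf A\Delta^{2\kappa}(9\Delta)^L$ signed tables, each bounded by $Q_{\max}$. Minkowski's inequality over the table errors, the actor sampling error and the bias of Theorem 3.2 gives $\mathbb E\|h_i-\nabla_iJ\|_2^2\le\mathfrak e^2/N^2$. Sum over $i$. □

*Proof of Theorem 4.2.* For an $L_J$-smooth function on a compact convex set, a projected step of size $\alpha\le1/L_J$ in any direction $h$ satisfies

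$$J(\theta_{n+1})\ge J(\theta_n)+\tfrac\alpha8\|\mathcal G_\alpha(\theta_n)\|_2^2-\tfrac{5\alpha}4\|h-\nabla J(\theta_n)\|_2^2$$

(Anonymous, 2026, Lemma E.16 and equation (85)). Sum over $n$, use $|J|\le Q_{\max}$, and apply Proposition 4.1. The second claim follows by Jensen's inequality. □

## E PROOFS FOR THE SOLVABLE NETWORKS

A local state is a pair of bits $(\xi_k,m_k)\in\{\pm1\}^2$, and actions are $\pm1$. We use $\pi_{\theta_k}(a)\propto e^{\theta_ka}$ at $\theta=0$, so $\psi_k=a_k$.

Next bits are conditionally independent. Unless stated otherwise, each bit starts fair and is redrawn fair. A bit *copies* a neighbor's variable $v$ if its next value has conditional mean $\varepsilon v$. Only $r_j$ is nonzero.

### E.1 Proof of Proposition 5.1

A *relay* of length $\ell$ is a chain of distinct variables $u_0=a_i,u_1,\dots,u_\ell$, each copying the previous one, with $r_j=u_\ell$. It has

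$$Q_j=\sum_{n\le\ell}(\gamma\varepsilon)^nu_{\ell-n},\qquad\nabla_iJ_j=(\gamma\varepsilon)^\ell/(1-\gamma).$$

At each time, all variables are independent and fair.

(1) Let $o$ attain $\ell_W(i,j)$. Run a relay through the $\xi$-bits of a geodesic from $i$ to $o$, and then through the $m$-bits of a geodesic from $o$ to $D_j$. A hidden bit has conditional mean zero. So $Q_{j,t}^W$ is the sum above, stopped just before its first hidden bit. It does not involve $a_i$, and $g_{ij}^W=0$.

(2) Take a geodesic $i=v_0,\dots,v_{2\kappa+1}$ and put $j=v_{2\kappa+1-r_R}$. Run a relay to $v_{2(\kappa-r_R)+1}\in D_j$. Since $v_{2\kappa+1}\in D_j$, the estimate cannot use $r_j$. Negating $r_j$ leaves the law of the estimate unchanged and negates the gradient.

(3) Put $j=v_{\kappa+1}$ and run a relay to $v_{\kappa+1-r_R}$. The standard estimate is zero. □

### E.2 Proof of Theorem 5.2

*Construction.* Choose a geodesic $v_0,\dots,v_d$ with $v_0\in D_j$ and $v_d\notin W^\star$. Its other vertices lie in $W^\star$. Let $m_{v_l}$ copy $m_{v_{l+1}}$ for $l<d$, and put $r_j=m_{v_0}$. Start $m_{v_d}$ at $1$.

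Start $\xi_j$ at $1$, and give its next value conditional mean $a_j/2$. For $k\ne j$, redraw $\xi_k$ with $\Pr(\xi_k=1)=p\in[1/4,3/4]$.

There is one instance for each $I\subseteq W^\star\setminus\{j\}$. In it, the bits $\xi_k$ with $k\in I$ start at $1$, and the other $\xi_k$ with $k\neq j$ start from their redraw law. No action affects the reward, so $\nabla_jJ_j=0$ in every instance.

*Isolating $W^\star$.* If $k\notin W$, then $\bar g_{jj}^W(I)$ does not depend on whether $k\in I$. By maximality, every $W\neq W^\star$ with $c_W\ne0$ misses some $k\in W^\star\setminus\{j\}$. Hence

$$\sum_I(-1)^{|I|}\sum_Wc_W\,\bar g_{jj}^W(I)=c_{W^\star}\sum_I(-1)^{|I|}\,\bar g_{jj}^{W^\star}(I). \tag{8}$$

*The fixed point.* Let $\bar{\mathsf K}$ be the conditional expectation in (2) for $W^\star$, and put $\widehat m=\mathbb E_\nu[m_{v_d}\mid Z_{W^\star}]$. Substitution into (2) verifies

$$\bar Q_j^{W^\star}=\sum_{l<d}(\gamma\varepsilon)^lm_{v_l}+(\gamma\varepsilon)^dU,\qquad U=\sum_{l\ge0}\gamma^l\bar{\mathsf K}^l\widehat m .$$

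Thus $\bar g_{jj}^{W^\star}=(\gamma\varepsilon)^d\,\mathbb E_\nu[a_jU]/(1-\gamma)$. The expectation is continuous at $\varepsilon=0$, because $\nu$ has full support there.

At $\varepsilon=0$, the function $\widehat m$ is the posterior probability that $t=0$. With $n=|I|$,

$$\widehat m=\beta_n\mathbf 1\{\xi_k=1\text{ for all }k\in I\cup\{j\}\},\qquad\beta_n=\frac{1-\gamma}{1-\gamma+\gamma p^n/2}.$$

Then $\bar{\mathsf K}\widehat m=\beta_np^n(1/2+a_j/4)$, and all later iterates are constant. The critic credits $a_j$ for making the window look like time zero. Therefore

$$\lim_{\varepsilon\to0}\frac{\bar g_{jj}^{W^\star}(I)}{(\gamma\varepsilon)^d}=\frac{\gamma p^n}{4(1-\gamma)+2\gamma p^n}.$$

The alternating sum of these limits over $I$ is a rational function of $p$. As $p\to0$ it tends to $\gamma/(4-2\gamma)\neq0$, so it is nonzero at some $p\in[1/4,3/4]$. For this $p$ and all small $\varepsilon$, the absolute value of (8) is at least a positive constant times $\varepsilon^d$. One of the finitely many instances then has error at least $c\,\varepsilon^d$. □
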